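\documentclass[letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\CM}{\mathcal{M}}
\newcommand{\CW}{\mathcal{W}}
\newcommand{\eps}{\epsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\defn}{\triangleq}
\newcommand{\Pmp}{\Pr_\mu^\pi}
\newcommand{\Ae}{A_\eps^h}
\newcommand{\Umax}{U_{\max}}
\newcommand{\dist}[2]{D\left(#1\,\middle\|\,#2\right)}

\title{Sharp Divergence Bounds for ABC Reinforcement Learning}
\author{Claude}
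\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximate Bayesian Computation (ABC) lets an agent sample from an approximate posterior using only simulators. Dimitrakakis and Tziortziotis bounded its KL error by $\ln|A|+2L\eps$, where $\eps$ is the threshold, $A$ is the set of accepted histories, and the log-likelihood is $L$-Lipschitz in the statistic. Under their assumption we find the exact worst case, which is at most $L^2\eps^2/2$. Our main theorem dispenses with that assumption. For any $d$-dimensional Euclidean statistic with a density, the expected error is at most the information that the statistic discards, plus a weighted Fourier energy of the square root of the density. This holds at every threshold with a universal constant, and the weight is optimal up to a universal factor at every frequency and in every dimension. In particular, if the density has Fisher information $J$, the threshold contributes only $O(d\ln(1+\eps^2J/d^2))$.
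\end{abstract}

\section{Introduction}
\label{sec:introduction}

A Bayesian agent that can simulate its candidate environments, but cannot evaluate their likelihoods, may still perform inference by rejection. It draws a simulator from the prior, runs it, and keeps it if a statistic of the simulated history is within $\eps$ of the observed one. \citet{DT} introduced this form of Approximate Bayesian Computation (ABC) to reinforcement learning. Their main theorem states that, if the log-likelihood is $L$-Lipschitz in the statistic, the KL divergence between the true and the approximate posterior is at most
\begin{equation}
\label{eq:old}
\ln|\Ae|+2L\eps,
\end{equation}
where $\Ae$ is the set of histories accepted after observing $h$.

This guarantee has two weaknesses. A useful statistic compresses the data, so $|\Ae|$ can be exponential in the length of the history, even at $\eps=0$. Moreover, the Lipschitz assumption forces the statistic to be sufficient, which the utility-based statistics natural in reinforcement learning seldom are.

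We remove both. We first replace \eqref{eq:old} by the best possible bound under the same assumption. We then bound the expected divergence for statistics that need not be sufficient, and whose densities may vanish or jump. Finally, we show that the dependence on the threshold and on the dimension cannot be improved.

\subsection{The setting}
\label{sec:setting}

An environment $\mu$ is drawn from a prior $\xi$ on a class $\CM$. The agent follows a known policy $\pi$, which may depend on the whole past, and records a history $h\in\CH$ of observations, actions and rewards. Both $\CM$ and $\CH$ are standard Borel spaces. We write $\Pmp$ for the law of the history, $\phi\defn\int\Pmp\dd\xi(\mu)$ for its marginal law, and $\xi(\cdot\mid h)$ for the posterior. Expectations over $h$ are taken under $\phi$.

A statistic is a measurable map $f$ from $\CH$ to a normed space $\CW$. For $\eps>0$, let $\Ae\defn\{z\in\CH:\|f(z)-f(h)\|\le\eps\}$. A simulator accepted by ABC has law
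\begin{equation}
\label{eq:abc}
\xi_\eps(B\mid h)\defn\frac{\int_B\Pmp(\Ae)\dd\xi(\mu)}{\phi(\Ae)}.
\end{equation}
With $\dist{P}{Q}\defn\int\ln(\mathrm{d}P/\mathrm{d}Q)\dd P$, the quantity we study is
\[
D_\eps(h)\defn\dist{\xi(\cdot\mid h)}{\xi_\eps(\cdot\mid h)}.
\]
We use $|\cdot|$ for the Euclidean norm of a vector and for the size of a set. Unless stated otherwise, $c$ and $C$ are positive universal constants, which may change between occurrences. In particular, they do not depend on the dimension.

\subsection{Related work and our contribution}
\label{sec:related}

Apart from \eqref{eq:old}, the closest result is due to \citet{Spiliopoulos}. For sufficient statistics with smooth densities bounded away from zero, he expands $D_\eps(h)$ as $\eps\to0$ and computes the leading term, which has order $\eps^4$. \citet{Barber} had earlier found the corresponding $\eps^2$ bias of posterior expectations. These expansions are precise at a fixed history, but do not bound the error at a given threshold. Another line of work studies how the ABC posterior concentrates around the true parameter \citep{Frazier,LiFearnhead,Nguyen}. The information lost by a statistic, as opposed to a threshold, is studied by \citet{Barnes} and \citet{Bansal}. In reinforcement learning, \citet{Masini} measure the divergence from the exact posterior numerically.

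Our main contribution is Theorem~\ref{the:main}, with the matching lower bound of Theorem~\ref{the:lower}. To our knowledge, it is the first bound on the expected divergence of rejection ABC that has the optimal order for all thresholds and dimensions. It gives the rate $\eps^4$ without asymptotics, sufficiency or positivity, and it also covers rough densities and large thresholds.

As \citet{Wilkinson} observed, ABC is exact inference in a model whose statistic is perturbed by uniform noise on a ball. We therefore need to bound the divergence between a density and its average over balls. For \emph{Gaussian} noise of variance $\sigma^2$, a semigroup inequality of \citet{DV} gives the bound $\sigma^2J/8$, where $J$ is the Fisher information. Ball averages do not form a semigroup and are not positive definite. Their compact support is also a known source of difficulty for KL loss \citep{Hall}. The inequality for balls, \eqref{eq:smoothing} below, is the new analytic step. Its proof uses the Schur test, the resolvent proof of the operator monotonicity of the logarithm, an integration by parts of the kind used by \citet{LionsVillani}, and a localised version of the frequency splitting of \citet{Rumin}.

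Theorem~\ref{the:lipschitz}, which keeps the assumption behind \eqref{eq:old}, is more elementary. The function $\Psi$ in it is the logarithm of the ratio of \citet{Specht}, and is a known bound on KL divergence \citep[see][]{Binette}. Its quadratic estimate is used in differential privacy \citep{CesarRogers}, and our covering argument comes from kernel regression \citep{DevroyeWagner}.

The upper bounds are in Section~\ref{sec:abc}, their consequences for reinforcement learning in Section~\ref{sec:rl}, and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:conclusion} discusses what remains open. All proofs are in the appendix.

\section{Approximate Bayesian Computation}
\label{sec:abc}

We begin by determining what the Lipschitz assumption implies. We then turn to statistics for which it fails.

\subsection{Lipschitz likelihoods}

The following is the assumption of \citet{DT}.\footnote{As in their proof, one constant $L$ serves for all environments and histories. For discrete histories, $\lambda$ is the counting measure.}

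\begin{assumption}
\label{ass:lipschitz}
The laws $\Pmp$ have positive densities $\Pmp(h)$ with respect to a $\sigma$-finite measure $\lambda$, and $|\ln[\Pmp(h)/\Pmp(z)]|\le L\|f(h)-f(z)\|$ for all $\mu,h,z$.
\end{assumption}

Let $\Psi(0)\defn0$ and, for $r>0$,
\[
\Psi(r)\defn\ln\frac{e^r-1}{r}+\frac{r}{e^r-1}-1 .
\]

\begin{theorem}
\label{the:lipschitz}
Let Assumption~\ref{ass:lipschitz} hold.
\begin{enumerate}
\item[(i)] For every $h$ with $\phi(\Ae)>0$,
\[
D_\eps(h)\le\Psi(2L\eps)\le\min\{L^2\eps^2/2,\;2L\eps\}.
\]
\item[(ii)] For discrete histories, the largest possible value of $D_\eps(h)$, given $L$, $\eps$ and $N=|\Ae|$, is exactly
\[
\Psi\left(\ln\frac{1+(N-1)e^{L\eps}}{1+(N-1)e^{-L\eps}}\right).
\]
\item[(iii)] If $\CW$ has dimension $d$, then $\E\, e^{D_\eps(h)}\le e^d(1+8L\eps/d)^d$. Hence, with probability at least $1-\delta$,
\[
D_\eps(h)\le d\ln(1+8L\eps/d)+d+\ln(1/\delta).
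\]
\end{enumerate}
\end{theorem}

Thus the term $\ln|\Ae|$ can be deleted from \eqref{eq:old}, and the error is quadratic for small thresholds. For large thresholds, part (ii) shows that linear growth in $L\eps$ does occur at some histories. By part (iii) such histories are rare, and the typical growth is logarithmic.

The assumption itself is the remaining obstacle. It gives $\Pmp(h)=\Pmp(z)$ whenever $f(h)=f(z)$, so $f$ must be sufficient. It also rules out Gaussian noise and bounded noise when $\lambda$ is Lebesgue measure and $f$ is the observation.

\subsection{General statistics}

From now on we only ask that the statistic has a density. Nothing is assumed about the likelihood of the history, or about how it depends on $\mu$.

\begin{assumption}
\label{ass:density}
$\CW$ is $\Reals^d$ with the Euclidean norm, and under each $\Pmp$ the statistic $f(h)$ has a Lebesgue density $p_\mu$.
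\end{assumption}

Ellipsoidal acceptance regions are covered by a linear change of $f$. Let $Z$ be uniform on the unit ball, and let $K_\eps g(x)\defn\E\, g(x+\eps Z)$. The error has one part due to the statistic and one due to the threshold:
\[
I_f\defn\E\dist{\xi(\cdot\mid h)}{\xi(\cdot\mid f(h))},
\qquad
T_\eps\defn\E\dist{\xi(\cdot\mid f(h))}{\xi_\eps(\cdot\mid h)}.
\]
The first is the conditional mutual information $I(\mu;h\mid f(h))$, which vanishes for sufficient statistics. The next lemma is a form of the chain rule, and holds for any norm on $\Reals^d$.

\begin{lemma}
\label{lem:chain}
With $\bar p\defn\int p_\mu\dd\xi(\mu)$,
\[
\E D_\eps(h)=I_f+T_\eps,
\qquad
T_\eps+\dist{\bar p}{K_\eps\bar p}=\int\dist{p_\mu}{K_\eps p_\mu}\dd\xi(\mu).
\]
\end{lemma}

No choice of threshold can therefore avoid $I_f$. To bound $T_\eps$, we measure the frequencies at which the densities vary.

\begin{definition}
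\label{def:spectrum}
Let $p$ be a density on $\Reals^d$, let $\psi=\sqrt p$, and let $\hat\psi(\omega)=\int e^{-i\omega\cdot x}\psi(x)\dd x$ be its Fourier transform in $L^2$. The \emph{spectrum} of $p$ is the probability measure $\mathrm{d}\nu_p\defn(2\pi)^{-d}|\hat\psi(\omega)|^2\dd\omega$. Its \emph{Fisher information} is
\[
J(p)\defn4\int|\omega|^2\dd\nu_p=4\int|\nabla\sqrt p|^2\in(0,\infty].
\]
Their prior averages are $\nu\defn\int\nu_{p_\mu}\dd\xi(\mu)$ and $J\defn\int J(p_\mu)\dd\xi(\mu)$.
\end{definition}

Every density has a spectrum. Note that $J$ measures sensitivity to a shift of the statistic, and involves no derivative in $\mu$. We can now state the main result.

\begin{theorem}
\label{the:main}
Let
\[
w_d(t)\defn\min\left\{\frac{t^4}{d^2},\; d\ln\left(1+\frac{t^2}{d^2}\right)\right\}.
\]
There is a universal constant $C$ such that, for every $d\ge1$, every $\eps>0$ and every density $p$ on $\Reals^d$,
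\begin{equation}
\label{eq:smoothing}
\dist{p}{K_\eps p}\le C\int w_d(\eps|\omega|)\dd\nu_p(\omega).
\end{equation}
Under Assumption~\ref{ass:density}, we have $\E D_\eps(h)=I_f+T_\eps$, where
\begin{align}
T_\eps&\le C\int w_d(\eps|\omega|)\dd\nu(\omega),\label{eq:main}\\
T_\eps&\le\frac d2\ln\left(1+\frac{\eps^2J}{d^2}\right)+3d+5.\label{eq:explicit}
\end{align}
\end{theorem}

The weight has three regimes. It has order $t^4/d^2$ for $t\le\sqrt d$, order $t^2/d$ for $\sqrt d\le t\le d$, and order $d\ln(1+t/d)$ beyond that. Each degree of smoothness now gives a rate.

\begin{corollary}
\label{cor:rates}
Let Assumption~\ref{ass:density} hold, and let $S_a\defn\int|\omega|^{2a}\dd\nu$. Then
\begin{equation}
\label{eq:fisher}
T_\eps\le Cd\ln\left(1+\frac{\eps^2J}{d^2}\right)\le C\,\frac{\eps^2J}{d}.
\end{equation}
Moreover, $T_\eps\le Cd^{-a}S_a\eps^{2a}$ for $1\le a\le2$, and $T_\eps\le(C/a)\,d^{1-2a}S_a\eps^{2a}$ for $0<a\le1$. If merely $\int\ln(1+|\omega|)\dd\nu<\infty$, then $\E D_\eps(h)\to I_f$ as $\eps\to0$.
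\end{corollary}

\paragraph{Lipschitz densities} If every $\ln p_\mu$ is $L$-Lipschitz, then $J\le L^2$. So \eqref{eq:fisher} replaces the largest slope of the log-density by its root mean square. It also gains a factor of order $d$ over the worst-case bound $L^2\eps^2/2$.

\paragraph{Smooth and rough densities} The case $a=2$ reads $T_\eps\le C\eps^4d^{-2}\int\|\Delta\sqrt{p_\mu}\|_2^2\dd\xi$. At the other extreme, let $d=1$ and let each $p_\mu$ be uniform on an interval of unit length. Then $\nu$ has density $O(\omega^{-2})$, and \eqref{eq:main} gives $T_\eps=O(\eps)$.

\begin{remark}
\label{rem:norms}
If acceptance is decided by any other norm on $\Reals^d$, then \eqref{eq:smoothing} and \eqref{eq:main} hold with a constant that depends only on that norm.
\end{remark}

\section{ABC reinforcement learning}
\label{sec:rl}

The ABC-RL algorithm of \citet{DT} samples one model $\hat\mu\sim\xi_\eps(\cdot\mid h)$ and plans in it, as in posterior sampling \citep{Strens}. Let the utility $U$ lie in $[0,\Umax]$, and let $\hat\pi(\hat\mu)$ be the policy returned by an arbitrary, possibly inexact, planner. The Bayesian loss is
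\[
\ell_\eps\defn\E\Big[\sup_{\pi'}\E_\mu^{\pi'}U-\E_\mu^{\hat\pi(\hat\mu)}U\Big],
\]
where we assume that the integrand is measurable. Let $\ell_0$ be the same loss when $\hat\mu\sim\xi(\cdot\mid f(h))$. For a sufficient statistic, this is the loss of exact posterior sampling.

\begin{corollary}
\label{cor:loss}
$|\sqrt{\ell_\eps}-\sqrt{\ell_0}|\le\sqrt{\Umax T_\eps}$. In particular, under Assumption~\ref{ass:density},
\[
\ell_\eps\le2\ell_0+C\,\Umax\,\eps^2J/d .
\]
\end{corollary}

\subsection{Utility-based statistics}

Suppose that the history consists of $N$ trajectories, independent and identically distributed given $\mu$, and that $f$ is their mean utility. This statistic is in general not sufficient, in which case \eqref{eq:old} does not apply. Suppose that the utility of one trajectory has a density, with prior-averaged Fisher information at most $J_1$. Whatever the dynamics, this holds if the utility contains an independent additive noise term with Fisher information $J_1$. The inequality $1/J(p*q)\ge1/J(p)+1/J(q)$ of \citet{Stam} gives $J\le NJ_1$, and so
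\[
\E D_\eps(h)\le I_f+C\ln(1+N\eps^2J_1).
\]

The Hoeffding-based rule of \citet{DT}, with $N$ simulated trajectories and confidence parameter $\delta$, is ABC with this statistic and the threshold $\eps'=\eps+\Umax\sqrt{\ln(2/\delta)/N}$. By \eqref{eq:explicit}, its expected divergence is at most
\[
I_f+\frac12\ln\left(1+J_1\left(\eps\sqrt N+\Umax\sqrt{\ln(2/\delta)}\right)^2\right)+8 .
\]
The part due to the threshold is thus at most $\frac12\ln N+O(1)$ for fixed $\eps$, and stays bounded when $\eps=O(N^{-1/2})$.

\section{Lower bounds}
\label{sec:lower}

Our lower bounds already hold for \emph{one-step problems}. In these there is a single action, the history is one observation $x\in\Reals^d$ with a density, and $f(h)=x$. Then $I_f=0$, so all of the error is due to the threshold.

\begin{theorem}
\label{the:lower}
There is a universal $c>0$ such that the following hold for all $d\ge1$ and $\eps>0$.
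\begin{enumerate}
\item[(i)] For every $t>0$, there is a one-step problem with $\nu$ supported in $\{\eps|\omega|\le t\}$ and $\E D_\eps(h)\ge c\,w_d(t)$.
\item[(ii)] For every $J\in(0,\infty)$, there is a one-step problem with Fisher information $J$ and $\E D_\eps(h)\ge\frac d2\ln(\eps^2J/d^2)-d$.
\item[(iii)] For every $L>0$ and every norm on $\Reals^d$, there is a one-step problem satisfying Assumption~\ref{ass:lipschitz} with $\E D_\eps(h)\ge d\ln(L\eps/d)-2d$.
\end{enumerate}
\end{theorem}

By part (i), any nondecreasing weight that can replace $Cw_d$ in \eqref{eq:main} is at least $c\,w_d$ everywhere. All three regimes, and the transitions at $\sqrt d$ and $d$, are therefore properties of ABC itself. Parts (ii) and (iii) show that the coefficients of the logarithms in \eqref{eq:explicit} and in Theorem~\ref{the:lipschitz}(iii) are exact.

\section{Conclusion}
\label{sec:conclusion}

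The accuracy of ABC does not deteriorate with the number of accepted histories in the way that \eqref{eq:old} suggests. Under a Lipschitz likelihood, the error is at most $\Psi(2L\eps)$ however many there are. For any Euclidean statistic with a density, the expected error is the information discarded by the statistic, plus a term controlled by the optimal weight $w_d$.

Theorem~\ref{the:main} is an average over histories generated from the prior, and its optimality is a worst-case statement, so particular models may do better. It does not cover discrete statistics, for which we have only Theorem~\ref{the:lipschitz}. We have not optimised the constant $C$. We also leave open whether a dimension-free form of \eqref{eq:fisher} holds for every norm, with the Fisher information weighted by the covariance of the unit ball.

\appendix
\section{Collected proofs}

\begin{proof}[Proof of Theorem~\ref{the:lipschitz}]
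(i) Let $Y(\mu)\defn\ln[\Pmp(\Ae)/\Pmp(h)]$, and let $\E_h$ denote expectation under $\xi(\cdot\mid h)$. By \eqref{eq:abc} and Bayes' rule, the density of $\xi_\eps(\cdot\mid h)$ with respect to $\xi(\cdot\mid h)$ is $e^Y/\E_he^Y$. Hence
\[
D_\eps(h)=\ln\E_he^Y-\E_hY,
\]
which is unchanged when a constant is added to $Y$. Suppose that $Y$ lies in an interval of length $r>0$. Shift the interval to $[0,r]$ and write $\E_hY=ar$. By convexity of the exponential,
\begin{equation}
\label{eq:twopoint}
D_\eps(h)\le\ln(1-a+ae^r)-ar\le\Psi(r).
\end{equation}
The first step is an equality if $Y\in\{0,r\}$. The second is an equality at the maximiser $a^*=1/r-1/(e^r-1)\in(0,1)$. The middle expression is at most $r$, and it is at most $r^2/8$ by Hoeffding's lemma, so $\Psi(r)\le\min\{r^2/8,r\}$. Integrating Assumption~\ref{ass:lipschitz} over $\Ae$ shows that $0<\lambda(\Ae)<\infty$ and $|Y-\ln\lambda(\Ae)|\le L\eps$. We may therefore take $r=2L\eps$.

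(ii) Since $h\in\Ae$, we have $1+(N-1)e^{-L\eps}\le e^Y\le1+(N-1)e^{L\eps}$, and \eqref{eq:twopoint} gives the upper bound. The case $N=1$ is trivial. For $N\ge2$, take histories $h,z_1,\dots,z_{N-1},o$ with $f(h)=0$ and $f(z_i)=\eps$. Take two environments $\mu_\pm$ that give probability $q$ to $h$, probability $qe^{\pm L\eps}$ to each $z_i$, and the remainder to $o$. For small $q>0$ and large $f(o)$, Assumption~\ref{ass:lipschitz} holds and $|\Ae|=N$. The posterior at $h$ equals the prior, and $Y(\mu_\pm)$ are the two extreme values. Setting $\xi(\mu_+)=a^*$ gives equality.

(iii) For $\phi$-almost every $h$, all the sets $A^h_\rho$ with $\rho>0$ have positive probability. If $2L\eps\le d$, the claim follows from (i). Otherwise let $\rho=d/(2L)<\eps$. As $\Pmp(A_\rho^h)\le\Pmp(\Ae)$, equation \eqref{eq:abc} and part (i) give
\[
D_\eps(h)\le D_\rho(h)+\ln\frac{\phi(\Ae)}{\phi(A^h_\rho)}\le d+\ln\frac{\phi(\Ae)}{\phi(A^h_\rho)} .
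\]
By Fubini's theorem,
\[
\E\,\frac{\phi(\Ae)}{\phi(A^h_\rho)}=\int\!\!\int_{A^z_\eps}\frac{\mathrm{d}\phi(h)}{\phi(A^h_\rho)}\dd\phi(z).
\]
A ball of radius $\eps$ in $\CW$ is covered by at most $(1+4\eps/\rho)^d$ balls of radius $\rho/2$. If $S$ is the preimage under $f$ of one of these, then $\phi(A_\rho^h)\ge\phi(S)$ for $h\in S$. So $S$ contributes at most $1$ to the inner integral. This proves the moment bound, and Markov's inequality gives the tail bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chain}]
Let $y=f(h)$. The measure $\xi_\eps(\cdot\mid h)$ depends only on $y$, and $\xi(\cdot\mid y)$ is the conditional mean of $\xi(\cdot\mid h)$ given $y$. The first identity is thus the chain rule, applied conditionally on $y$. For the second, compare the joint laws $p_\mu(y)\dd y\dd\xi(\mu)$ and $K_\eps p_\mu(y)\dd y\dd\xi(\mu)$. Conditioning on $\mu$ shows that their divergence is the right-hand side. Their $y$-marginals are $\bar p$ and $K_\eps\bar p$. By \eqref{eq:abc}, their conditionals given $y$ are $\xi(\cdot\mid y)$ and $\xi_\eps(\cdot\mid h)$. So conditioning on $y$ gives the left-hand side.
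\end{proof}

In the rest of the appendix, $n\defn d+2$, $B_d$ is the Euclidean unit ball and $K\defn K_1$. The operator $K$ multiplies Fourier transforms by $\kappa(|\omega|)$, where $\kappa(t)\defn\E\cos(tZ_1)$. The next lemma says that $\kappa$ behaves like a Gaussian until it is exponentially small in $d$.

\begin{lemma}
\label{lem:kappa}
We have $0\le1-\kappa(t)\le t^2/(2n)$ for all $t$. Moreover,
\[
e^{-t^2/n}\le\kappa(t)\le e^{-t^2/(2n)}\quad(0\le t\le n/2),
\qquad
|\kappa(t)|\le\sqrt2\,e^{-n/8}\quad(t\ge n/2).
\]
\end{lemma}

\begin{proof}
The first claim follows from $\E Z_1^2=1/n$. The density of $Z_1$ is proportional to $(1-u^2)^{(d-1)/2}$ on $[-1,1]$, and integration by parts gives $\kappa''+(n-1)\kappa'/t+\kappa=0$. While $\kappa>0$, the function $y=-\kappa'/\kappa$ therefore satisfies $y(0)=0$ and
\[
(t^{n-1}y)'=t^{n-1}(1+y^2).
\]
On any initial interval where $\kappa>0$ and $|y|\le1$, this yields $t/n\le y\le2t/n$, and hence the two Gaussian bounds. For $t<n/2$ these estimates keep $\kappa>0$ and $|y|<1$, so by continuity the interval extends to $[0,n/2]$. At $t=n/2$ we have $\kappa^2+\kappa'^2\le2e^{-n/4}$. The derivative of $\kappa^2+\kappa'^2$ is $-2(n-1)\kappa'^2/t\le0$, which gives the last claim.
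\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:main}]
We first prove \eqref{eq:smoothing}. By rescaling, we may take $\eps=1$. Write $\psi=\sqrt p$, and write $t=|\omega|$ inside integrals against $\nu_p$. Since $\ln(1+x)\ge\min\{x,1\}\ln2$,
\begin{equation}
\label{eq:weights}
\min\{1,t^4/d^2\}\le m(t)\defn\min\{t^4/d^2,\;t^2/d,\;d\}\le w_d(t)/\ln2 .
\end{equation}
On $S=\{p>0\}$, define $W=Kp/p$ and $V=-\ln W$. By the Lebesgue differentiation theorem, $W>0$ almost everywhere on $S$. Let $\Pr_p$ and $\E_p$ refer to the density $p$, so that $\dist{p}{Kp}=\E_pV$. Let $H=\|\sqrt{Kp}-\psi\|_2$.

If $W\ge1/4$, then
\[
V\le2(W^{-1/2}-1)\le2(1-\sqrt W)+4(1-\sqrt W)^2 .
\]
The last expression is positive when $W<1/4$. Also, $2\E_p(1-\sqrt W)=H^2$ and $\E_p(1-\sqrt W)^2\le H^2$. Consequently,
\begin{equation}
\label{eq:split}
\dist{p}{Kp}\le5H^2+\E_p\big[\min\{V,3n\};\,W<1/4\big]+\E_p(V-3n)_+ .
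\end{equation}
We bound the three terms in turn.

\medskip\noindent\emph{Step 1: the Hellinger term.}
Let $g$ be the convolution of $\psi$ with the Gaussian density of covariance $I/d$. Then $g$ is smooth and positive, and it and all its derivatives are bounded and square integrable. Minkowski's inequality gives $|\sqrt{K(\psi^2)}-\sqrt{K(g^2)}|\le\sqrt{K((\psi-g)^2)}$. Since $K$ preserves integrals,
\begin{equation}
\label{eq:hellinger}
H\le2\|\psi-g\|_2+\|Kg-g\|_2+\big\|\sqrt{K(g^2)}-Kg\big\|_2 .
\end{equation}
By Lemma~\ref{lem:kappa}, $\|Kg-g\|_2\le\|\Delta g\|_2/(2n)$. For the last term we use the Poincar\'e inequality on the ball: $\operatorname{Var}F(Z)\le(C/d)\,\E|\nabla F(Z)|^2$ for all smooth $F$, with $C$ universal \citep{Bobkov}. Together with the Cauchy--Schwarz inequality, it gives pointwise
\begin{equation}
\label{eq:poincare}
0\le\sqrt{K(g^2)}-Kg\le\frac{K(g^2)-(Kg)^2}{\sqrt{K(g^2)}}
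\le\frac Cd\,\frac{K(|\nabla g|^2)}{\sqrt{K(g^2)}}
\le\frac Cd\sqrt{K(|\nabla g|^4/g^2)} .
\end{equation}
For $a>0$, the integral $X_a=\int|\nabla g|^4/(g+a)^2$ is finite. Integrating by parts,
\[
X_a=\int\frac{|\nabla g|^2\Delta g+2\,\nabla g^{\top}(\nabla^2g)\nabla g}{g+a}\le3\sqrt{X_a}\,\|\Delta g\|_2 ,
\]
because $\int\sum_{i,j}(\partial_i\partial_jg)^2=\|\Delta g\|_2^2$. Letting $a\downarrow0$ gives $\int|\nabla g|^4/g^2\le9\|\Delta g\|_2^2$. So the last term of \eqref{eq:hellinger} is at most $C\|\Delta g\|_2/d$. By Plancherel's theorem,
\begin{equation}
\label{eq:step1}
H^2\le C\int\left[\big(1-e^{-t^2/(2d)}\big)^2+\frac{t^4}{d^2}e^{-t^2/d}\right]\mathrm{d}\nu_p\le C\int\min\{1,t^4/d^2\}\dd\nu_p .
\end{equation}

\medskip\noindent\emph{Step 2: log-ratios up to order $d$.}
Let $v\in L^2$ be real and vanish outside $S$. For $x,y\in S$,
\[
2v(x)v(y)\le v(x)^2\frac{p(y)}{p(x)}+v(y)^2\frac{p(x)}{p(y)} .
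\]
Integrating against the symmetric, nonnegative kernel of $K$ gives
\begin{equation}
\label{eq:schur}
\langle v,Kv\rangle\le\int_SWv^2 .
\end{equation}
Put $s_0=2e^{-n/8}$. For $s\ge s_0$, Lemma~\ref{lem:kappa} gives $\kappa+s\ge e^{-n/8}/2$, so $K+s$ is a positive invertible operator on $L^2$. Let $u=\psi-K\psi$, and choose $v=u/(W+s)$ on $S$. Set
\[
Q\defn\langle v,u\rangle=\int_S\frac{u^2}{W+s}=\int_S(W+s)v^2<\infty .
\]
By \eqref{eq:schur}, $\langle v,(K+s)v\rangle\le Q$. The Cauchy--Schwarz inequality then gives
\[
Q^2\le\langle v,(K+s)v\rangle\,\langle u,(K+s)^{-1}u\rangle\le Q\int\frac{(1-\kappa)^2}{\kappa+s}\dd\nu_p .
\]
So $Q$ is at most the last integral. Integrating this over $s\in[s_0,s_0+1]$, we obtain
\begin{equation}
\label{eq:resolvent}
\int_Su^2\ln\left(1+\frac1{W+s_0}\right)\le\int(1-\kappa)^2\ln\left(1+\frac1{\kappa+s_0}\right)\mathrm{d}\nu_p .
\end{equation}

Consider the left integrand, which is nonnegative. Where $W<1/4$, we have $K\psi\le\sqrt{Kp}<\psi/2$, so $u^2\ge p/4$. With $a=\min\{V,n/8\}$, we also have $W+s_0\le3e^{-a}$. Since $1+x^2/3\ge x$ for all $x$, the logarithm is at least $a/2\ge\min\{V,3n\}/48$ on this set.

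Now consider the right integrand. For $t\le n/2$, Lemma~\ref{lem:kappa} bounds it by $\min\{1,t^2/(2n)\}^2(\ln2+t^2/n)$. This is at most $Cm(t)$, as $d\le n\le3d$. For $t>n/2$, it is at most $4\ln(1+2e^{n/8})\le Cd$, while $m(t)\ge d/16$. Hence \eqref{eq:resolvent} gives
\begin{equation}
\label{eq:step2}
\E_p\big[\min\{V,3n\};\,W<1/4\big]\le C\int m(t)\dd\nu_p .
\end{equation}

\medskip\noindent\emph{Step 3: larger log-ratios.}
We construct a low-pass filter supported in the unit ball. Let $b$ be the multiple of $(1-4|x|^2)_+$ with $\|b\|_2=1$. From $\E|Z|^{2j}=d/(d+2j)$ one finds $\|\nabla b\|_2^2=2d(d+4)\le2n^2$. Let $\zeta$ be a random vector with density $(2\pi)^{-d}|\hat b|^2$. It is symmetric, $\E|\zeta|^2\le2n^2$, and its characteristic function $b*b$ vanishes outside $B_d$.

Let $\theta(x)=(1-|x|^2)_+^2$. For $R\ge3n$, define the real, even function $G$ by
\[
\hat G(\omega)=\E\,\theta\big((\omega+\zeta)/R\big).
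\]
Then $G$ is the product of $b*b$ and the inverse transform of $\theta(\cdot/R)$, so it is supported in $B_d$. Since $0\le\hat G\le1$ and $\int\hat G\le R^d|B_d|$, we have $\|G\|_2^2\le(2\pi)^{-d}R^d|B_d|$. The Cauchy--Schwarz inequality and $|B_d|^2\le(2\pi e/d)^d$ now give pointwise
\begin{equation}
\label{eq:lowpass}
|G*\psi|^2\le\|G\|_2^2\,|B_d|\,Kp\le(eR/d)^d\,Kp .
\end{equation}
Next, $\theta(x)\ge1-2|x|^2$, the gradient of $\theta$ is $8$-Lipschitz, and $\hat G$ is even. Therefore
\begin{equation}
\label{eq:filter}
\hat G(0)\ge1-4n^2/R^2\ge\tfrac12,
\qquad
|\hat G(\omega)-\hat G(0)|\le\min\{1,4t^2/R^2\}.
\end{equation}

Let $\tau(R)=\ln16+d\ln(eR/d)$. Where $V>\tau(R)$, inequality \eqref{eq:lowpass} gives $|G*\psi|\le\psi/4$, and so $\psi\le4(\hat G(0)\psi-G*\psi)$. By Plancherel's theorem and \eqref{eq:filter},
\begin{equation}
\label{eq:tail}
\Pr_p\big(V>\tau(R)\big)\le16\int\min\{1,2t/R\}^4\dd\nu_p\qquad(R\ge3n).
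\end{equation}
Since $d\ln(n/d)\le2$, we have $\tau(3n)\le2.1d+4.8\le3n$. Also $\tau'(R)=d/R$. Integrating \eqref{eq:tail}, and enlarging the range of $R$ in the resulting integral, gives
\[
\E_p(V-3n)_+\le16d\int\!\!\int_d^\infty\min\{1,t/R\}^4\,\frac{\mathrm{d}R}{R}\dd\nu_p=16d\int F(t/d)\dd\nu_p ,
\]
where we substituted $2R$ for $R$. Here $F(x)=x^4/4$ for $x\le1$, and $F(x)=1/4+\ln x$ for $x>1$. As $F(x)\le\min\{x^4,\ln(1+x^2)\}$,
\begin{equation}
\label{eq:step3}
\E_p(V-3n)_+\le16\int w_d(t)\dd\nu_p .
\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Substituting \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3} in \eqref{eq:split}, and using \eqref{eq:weights}, proves \eqref{eq:smoothing}. Lemma~\ref{lem:chain} then gives \eqref{eq:main}.

For \eqref{eq:explicit}, we may assume $J(p)<\infty$. By \eqref{eq:tail}, $\Pr_p(V>\tau(R))\le16J(p)/R^2$. Take $R_1=\max\{3n,4\sqrt{J(p)}\}$, so that $R_1/(3n)\le\frac43\sqrt{1+J(p)/d^2}$. Then
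\begin{align*}
\E_pV&\le\tau(R_1)+16dJ(p)\int_{R_1}^\infty\frac{\mathrm{d}R}{R^3}
\le\tau(3n)+d\ln\frac{R_1}{3n}+\frac d2\\
&\le\frac d2\ln\left(1+\frac{J(p)}{d^2}\right)+3d+5 .
\end{align*}
Rescaling replaces $J(p)$ by $\eps^2J(p)$. Lemma~\ref{lem:chain} and Jensen's inequality complete the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rates}]
For \eqref{eq:fisher}, apply Jensen's inequality to \eqref{eq:main}, using the second expression in $w_d$. For $1\le a\le2$, use $w_d(t)\le\min\{t^4/d^2,t^2/d\}\le(t^2/d)^a$. For $0<a\le1$, use $\ln(1+x)\le x^a/a$. The limit follows by dominated convergence.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:norms}]
Here constants may depend on the norm. Define $K$, $W$, $V$ and $H$ using its unit ball. This is a symmetric convex body, so it satisfies a Poincar\'e inequality and $\|Kg-g\|_2\le C\|\Delta g\|_2$. Step 1 therefore still gives \eqref{eq:step1}. The body contains a Euclidean ball of some radius $r\le1$, so $V\le V_r+C_1$ for a constant $C_1\geq 0$, where $V_r$ is the log-ratio for that ball. Use \eqref{eq:split} with $M=3n+C_1$ in place of $3n$. The last term is at most $\E_p(V_r-3n)_+\le16\int w_d(rt)\dd\nu_p$, by Step 3. The middle term is at most $M\,\Pr_p(W<1/4)\le4MH^2$.
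\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loss}]
Let $q_0$ and $q_\eps$ be densities of the two joint laws of $(\mu,h,\hat\mu)$ with respect to a common measure. They differ only in the conditional law of $\hat\mu$, so $\|\sqrt{q_0}-\sqrt{q_\eps}\|_2^2\le\dist{q_0}{q_\eps}=T_\eps$. Let $l\in[0,\Umax]$ be the integrand of the loss. By the triangle inequality,
\[
|\sqrt{\ell_\eps}-\sqrt{\ell_0}|=\Big|\|\sqrt{lq_\eps}\|_2-\|\sqrt{lq_0}\|_2\Big|\le\sqrt{\Umax T_\eps}.
\]
The second claim follows from $(a+b)^2\le2a^2+2b^2$ and \eqref{eq:fisher}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:lower}]
Given a density $p$, consider the one-step problem with $p_\mu=p(\cdot-\mu)$, where $\mu\in\Reals^d$ has the Gaussian prior density $\gamma$ of covariance $\sigma^2I$. Then $\nu=\nu_p$ and $\bar p=p*\gamma$. By data processing and convexity,
\[
\dist{\bar p}{K_\eps\bar p}\le\dist{\gamma}{K_\eps\gamma}\le\eps^2\,\E|Z|^2/(2\sigma^2).
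\]
So Lemma~\ref{lem:chain} gives $\E D_\eps(h)\to\dist{p}{K_\eps p}$ as $\sigma\to\infty$, for any norm. It remains to choose $p$.

\medskip\noindent(i) By rescaling, take $\eps=1$. Let $F_N(a)=\sum_{|j|\le N}\big(1-\frac{|j|}{N+1}\big)e^{ija}\ge0$ be the Fej\'er kernel. Write $\langle\cdot\rangle$ for the mean over the circle, and let $\varrho_N=F_N^2/\langle F_N^2\rangle$. We have $\langle F_N\rangle=1$, and $\langle F_N^2\rangle\ge(N+1)^2/(2N+1)\ge N/2$ by Parseval's identity and the Cauchy--Schwarz inequality. Jensen's inequality gives
\begin{equation}
\label{eq:fejer}
\langle\varrho_N\ln\varrho_N\rangle\ge-2\ln\langle\sqrt{\varrho_N}\rangle=\ln\langle F_N^2\rangle\ge\ln(N/2).
\end{equation}
Fix $\beta>0$ and integers $N\ge1$ and $1\le k\le d$. Let $\chi\ge0$ have $\|\chi\|_2=1$ and Fourier transform supported in $\{|\omega|\le\beta/3\}$. The square of a suitable band-limited Schwartz function will do. Set
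\[
p(x)=\chi(x)^2\prod_{i=1}^k\varrho_N(\beta x_i).
\]
Call $(\beta x_i\bmod2\pi)_{i\le k}$ the \emph{phases} of $x$. The transform of $\chi^2$ vanishes for $|\omega|\ge\beta$, so the phases are uniform on the torus under $\chi^2$. Hence $p$ is a density, under which the phases are independent with density $\varrho_N$ relative to the uniform law. Since $\sqrt{\varrho_N}$ is a trigonometric polynomial of degree $N$, the spectrum $\nu_p$ is supported in
\begin{equation}
\label{eq:support}
|\omega|\le2\beta N\sqrt k .
\end{equation}

\emph{One slow phase.} Take $k=N=1$ and $\beta=\frac12\min\{t,\sqrt d\}$. As $F_1=1+\cos$, the mean of $\cos(\beta x_1)$ is $2/3$ under $p$ and $2\kappa(\beta)/3$ under $Kp$. Lemma~\ref{lem:kappa} gives $1-\kappa(\beta)\ge\beta^2/(4n)$. By Pinsker's inequality,
\begin{equation}
\label{eq:slow}
\dist{p}{Kp}\ge\tfrac29(1-\kappa(\beta))^2\ge c\min\{1,t^4/d^2\}.
\end{equation}

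\emph{Many fast phases.} Take $\beta=\sqrt d$ and $k\le\lceil d/2\rceil$. We have $|B_j|/|B_{j-1}|=\int_{-1}^1(1-u^2)^{(j-1)/2}\dd u\ge1/\sqrt j$, as one sees by restricting to $|u|\le1/\sqrt j$. Also $d-k\ge(d-1)/2$. So the density of $\sqrt d\,(Z_1,\dots,Z_k)$, on its support $|v|^2\le d$, is
\[
d^{-k/2}\frac{|B_{d-k}|}{|B_d|}\left(1-\frac{|v|^2}{d}\right)^{(d-k)/2}\le e^{1/4}e^{-|v|^2/4}.
\]
Summing over translates by $2\pi\mathbb Z^k$ shows that the phases of $Z$ have density at most $C_0^k$ relative to the uniform law, with $C_0\ge1$ universal. Adding an independent vector preserves this bound, so it also holds for the phases under $Kp$. Fix an integer $N_0\ge4C_0^2$. By data processing and \eqref{eq:fejer}, for $N\ge N_0$,
\begin{equation}
\label{eq:fast}
\dist{p}{Kp}\ge k\ln\frac{N}{2C_0}\ge\frac k2\ln N .
\end{equation}

We now distinguish three cases. In each, the radius in \eqref{eq:support} is at most $t$.
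\begin{itemize}
\item If $t\le2N_0\sqrt d$, then $w_d(t)\le(2N_0)^4\min\{1,t^4/d^2\}$, and \eqref{eq:slow} suffices.
\item If $2N_0\sqrt d<t\le2N_0d$, take $N=N_0$ and $k=\min\{\lceil d/2\rceil,\lfloor t^2/(4N_0^2d)\rfloor\}$. Then $k\ge t^2/(8N_0^2d)$, and \eqref{eq:fast} is at least $ct^2/d\ge c\,w_d(t)$.
\item If $t>2N_0d$, take $k=\lceil d/2\rceil$ and $N=\lfloor t/(2d)\rfloor\ge N_0$. Then $1+t^2/d^2\le10N^2\le N^6$, and \eqref{eq:fast} is at least $w_d(t)/24$.
\end{itemize}

\noindent(ii) and (iii). Let $B$ be the unit ball of the norm. Since $K_\eps p\le1/(\eps^d|B|)$,
\[
\dist{p}{K_\eps p}\ge\ln(\eps^d|B|)+\int p\ln p .
\]
For (ii), let $p$ be Gaussian with covariance $(d/J)I$. Using $|B_d|\ge(2/\sqrt d)^d$, the right-hand side is at least $\frac d2\ln(\eps^2J/d^2)-\frac d2\ln(\pi e/2)$, and $\frac12\ln(\pi e/2)<1$. For (iii), let $p(x)=L^de^{-L\|x\|}/(d!\,|B|)$, whose translates satisfy Assumption~\ref{ass:lipschitz} with Lebesgue measure. The right-hand side is then $d\ln(L\eps)-\ln d!-d\ge d\ln(L\eps/d)-d$. Both values strictly exceed the claimed bounds, so a large finite $\sigma$ suffices.
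\end{proof}

\end{document}
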